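# On the Continuity Points of Approximate and Exact Minima of a Convex Functional

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper lower semicontinuous convex function on a real Banach space $X$. We give the nonempty closed convex constraint sets the slice topology, which is the Mosco topology when $X$ is reflexive. For each $\varepsilon>0$ we determine exactly the constraint sets near which the $\varepsilon$-minimizers of $f$ are defined and at which they vary continuously. We then consider the constraint sets at which this holds for every $\varepsilon>0$ and which raise the infimum of $f$, and determine those at which continuity persists for $\varepsilon=0$. These are residual for every $f$ if and only if $X$ has the convex point of continuity property. Applications to Chebyshev centers and metric projections are included.

## 1. Introduction

The feasible set of an optimization problem is seldom known exactly, so one wants to know which problems have solutions that survive a small change of this set. Approximate solutions usually behave better in this respect than exact ones. For a function $f$ on a Banach space $X$, a number $\varepsilon\geqslant0$, and a member $C$ of the family $CC(X)$ of nonempty closed convex sets, write
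$$v_f(C)=\inf f(C),\qquad \varepsilon\text{-}\arg\min\nolimits_f(C)=\{x\in C: f(x)\leqslant v_f(C)+\varepsilon\}.$$
Shunmugaraj and Pai [18, Theorem 3.3] proved that if $X$ is reflexive and $f$ is convex and continuous with bounded sublevel sets, then for every $\varepsilon>0$ the map $\varepsilon\text{-}\arg\min_f$ is continuous for the Mosco topology. For $\varepsilon=0$, assuming also that $X$ is separable, they showed that most sets $C$ with $v_f(C)>v_f(X)$ contain just one minimizer [18, Theorem 4.5].

Without reflexivity the Mosco topology is not Hausdorff [4], and its place is taken by the slice topology [2, 3]. Sufficient conditions under which sums and related operations preserve slice convergence are studied in [9, 13], following the finite dimensional results of [15]. Quantitative estimates for approximate minima in the stronger Attouch–Wets topology are given in [1]. Norm convergence of exact minima under Mosco convergence of the constraints is known under a constraint qualification when $f$ is strictly convex and has weakly compact sublevel sets and the Kadec property (cf. [7]). Generic well-posedness has mostly been studied for topologies of uniform type (cf. [12]). Indeed, Beer and Lucchetti [5] showed that most convex functions are well posed for the Attouch–Wets topology, and that this fails for the Mosco topology in infinite dimensions.

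Our first aim is to replace the sufficient conditions of [18, Theorem 3.3] by necessary and sufficient ones. Let $X$ be any Banach space, let $f$ be proper, lower semicontinuous and convex, and let $\varepsilon>0$. Theorem 3.5 states that $v_f$ is finite near $C$ and $\varepsilon\text{-}\arg\min_f$ is continuous at $C$ if and only if

**(T)** the origin is interior to $\operatorname{dom}f-Q$ for some polytope $Q\subset C$,

and at least one of the following holds:

**(IB)** for some weak neighborhood $W$ of the origin, each sublevel set of $f$ has bounded intersection with $C+W$;

**(E$_\varepsilon$)** $v_f(C)<v_f(X)+\varepsilon$ and $\varepsilon\text{-}\arg\min_f(C)\subset\varepsilon\text{-}\arg\min_f(X)$.

Under the hypotheses of [18], every $C$ satisfies (T) and (IB). The proof of sufficiency uses qualification arguments of a familiar kind. We know of no earlier converse.

Our second aim is to carry the continuity theorem to $\varepsilon=0$. Let $\Omega_f$ consist of the sets satisfying (T), (IB) and $v_f(C)>v_f(X)$. Theorem 4.3 identifies the continuity points of $\arg\min_f$ in $\Omega_f$. At such a point the approximate minima of nearby problems converge in norm to a unique solution. Theorem 5.3 shows that these points are residual in $\Omega_f$ for every $f$ exactly when $X$ has the convex point of continuity property. No rotundity, Kadec, compactness or separability assumption is involved, and the conclusion is stronger than that of [18, Theorem 4.5] even in Hilbert space. Theorem 5.4 gives generic uniqueness in $\Omega_f$, possibly without existence, in every separable Banach space.

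Section 2 collects the tools. Section 3 treats $\varepsilon>0$, Sections 4 and 5 treat $\varepsilon=0$, and Section 6 contains applications to approximation theory.

## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space with origin $\theta$ and closed unit ball $U$. Open balls are written $B_r(x)$, and $\mathcal W$ is the family of convex, symmetric, weakly open neighborhoods of $\theta$. A *polytope* is the convex hull of a nonempty finite set. We put $D(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$, with $\inf\varnothing=+\infty$, and $d(x;A)=D(\{x\},A)$. The word *most* means "all but a set of the first category."

The proper lower semicontinuous convex functions on $X$ form the class $\Gamma_0(X)$. Let $\operatorname{sub}(f;\alpha)=\{x:f(x)\leqslant\alpha\}$. We call $f$ *inf-bounded on* $E$ if $E\cap\operatorname{sub}(f;\alpha)$ is bounded for every real $\alpha$. As in [18], $\Lambda(X)$ is the class of real continuous convex functions which are inf-bounded on $X$.

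The space $CC(X)$ always carries the *slice topology*. This is generated by the sets $\{C:C\cap V\neq\varnothing\}$ with $V$ open and the sets $\{C:D(C,B)>0\}$ with $B\in CC(X)$ bounded. Equivalently, it is the weakest topology making $D(\cdot,B)$ continuous for all such $B$, and so it is regular. It equals the Mosco topology when $X$ is reflexive. For these facts see [2, 3].

**Lemma 2.1.** *Let $C_0\in CC(X)$.*

(1) *If $C_\lambda\to C_0$ and $\langle x_\lambda\rangle$ is a bounded net with $x_\lambda\in C_\lambda$, then for each $W\in\mathcal W$ we have $x_\lambda\in C_0+W$ eventually.*

(2) *For each neighborhood $\mathfrak N$ of $C_0$ there are a polytope $Q\subset C_0$, $r>0$ and $W\in\mathcal W$ such that $\mathfrak N$ contains every $C\in CC(X)$ with $Q\subset C+rU$ and $C\subset C_0+W$.*

*Proof.* (1) Choose a continuous linear map $L:X\to\mathbb R^k$ with $\{x:|Lx|<1\}\subset W$. If the assertion fails, a subnet of $\langle Lx_\lambda\rangle$ converges to a point outside $\overline{L(C_0)}$. Separation gives $x^*\in X^*$ and $\gamma$ with $x^*(x_\lambda)\leqslant\gamma<\inf x^*(C_0)$ frequently. Thus $C_\lambda$ frequently meets a fixed bounded closed convex set at positive distance from $C_0$, which is impossible.

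(2) We may assume that $\mathfrak N$ is defined by finitely many conditions $C\cap V_i\neq\varnothing$ and $D(C,B_j)>0$, with at least one of the first kind. Choose $x_i\in C_0$ and $r>0$ with $x_i+rU\subset V_i$, and let $Q$ be the convex hull of the $x_i$. By separation there are $x_j^*\in X^*$ and $\delta>0$ such that
$$\sigma_j+2\delta\leqslant\inf x_j^*(B_j),\qquad\text{where }\sigma_j=\sup x_j^*(C_0).\tag{2.1}$$
Take $W=\{x:|x_j^*(x)|<\delta\text{ for all }j\}$. ∎

In particular, the polytopes are dense in $CC(X)$, and $h\mapsto C+h$ is continuous for each $C$. Note also that $\{C:Q\subset C+B_r(\theta)\}$ is open when $Q$ is a polytope, since the inclusion need only be tested at the vertices.

**Lemma 2.2.** *Let $\mathfrak O\subset CC(X)$ be nonempty and open. For each $n\geqslant1$ and each polytope $K$, let $\mathfrak G_n(K)$ be a dense open subset of $\mathfrak O$. Then there are polytopes $K_0,K_1,\dots$ and a set $C\in\bigcap_n\mathfrak G_n(K_{n-1})$ such that $d(x;K_n)\to0$ for every $x\in C$. In particular, $CC(X)$ is a Baire space.*

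*Proof.* Start with $\mathfrak N_0=\mathfrak O$ and a polytope $K_0\in\mathfrak N_0$. Given an open set $\mathfrak N_{n-1}\subset\mathfrak O$ and a polytope $K_{n-1}\in\mathfrak N_{n-1}$, the set
$$\mathfrak N_{n-1}\cap\{C:K_{n-1}\subset C+B_{2^{-n}}(\theta)\}\cap\mathfrak G_n(K_{n-1})$$
is nonempty and open. By regularity it contains the closure of a nonempty open set $\mathfrak N_n$. Choose a polytope $K_n\in\mathfrak N_n$.

The set $C=\{x:d(x;K_n)\to0\}$ is closed and convex. Each $x_n\in K_n$ begins a sequence $x_k\in K_k$ with $\|x_k-x_{k-1}\|<2^{-k}$ for $k>n$, so completeness gives $K_n\subset C+2^{-n}U$. Hence $C\neq\varnothing$, and $K_n\to C$ by Lemma 2.1(2). It follows that $C\in\overline{\mathfrak N_n}$ for every $n$. ∎

A point $x\in S$ is a *point of continuity* of $S$ if every net in $S$ converging weakly to $x$ converges in norm. The space $X$ has the *convex point of continuity property* (CPCP) if every bounded member of $CC(X)$ has such a point (cf. [11]). Spaces with the Radon–Nikodým property, and so all reflexive spaces, have the CPCP, while $c_0$ and $L_1[0,1]$ do not. The next lemma is standard, and we prove it for completeness. Its renorming is of the type used for dentability by Davis and Phelps [8].

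**Lemma 2.3.** (1) *If $Z,P\in CC(X)$ and $Z$ meets the weak interior of $P$, then each point of continuity of $Z\cap P$ is a point of continuity of $Z$.*

(2) *If $X$ fails the CPCP, there are $\kappa>0$ and an equivalent norm such that every nonempty relatively weakly open subset of its unit ball has diameter greater than $\kappa$, measured in the original norm.*

*Proof.* (1) Let $z\in Z$ be weakly interior to $P$, let $x$ be a point of continuity of $Z\cap P$, and let $y_\lambda\in Z$ converge weakly to $x$. Let $t_\lambda$ be the least $t\in[0,1]$ with $(1-t)y_\lambda+tz\in P$. For $0<t\leqslant1$ the point $(1-t)x+tz$ is weakly interior to $P$, so $t_\lambda\to0$. The points $(1-t_\lambda)y_\lambda+t_\lambda z$ of $Z\cap P$ converge to $x$ weakly, hence in norm. Therefore $y_\lambda\to x$ in norm.

(2) Let $K_0\in CC(X)$ be bounded and have no point of continuity. Suppose that every nonempty closed convex subset of $K_0$ had nonempty relatively weakly open subsets of arbitrarily small diameter. Starting with $O_0=K_0$ and applying this to $\overline{O_n}$, we could construct nonempty convex relatively weakly open subsets $O_n$ of $K_0$ with $\overline{O_{n+1}}\subset O_n$ and $\operatorname{diam}O_n\to0$. Their common point would be a point of continuity of $K_0$.

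Hence there are a bounded $K\in CC(X)$ and $\kappa>0$ such that all nonempty relatively weakly open subsets of $K$ have diameter greater than $\kappa$. The closure of $U+K-K$ is the unit ball of an equivalent norm. A weakly open set which meets this ball meets a translate of $K$ contained in it, and the assertion follows. ∎

## 3. Continuity Points of ε-Approximate Solutions

Fix $f\in\Gamma_0(X)$ and write $v=v_f$. When $v(C)$ is finite and $\varepsilon\geqslant0$, we abbreviate $\varepsilon\text{-}\arg\min_f(C)$ to $A_\varepsilon(C)$. For $\varepsilon>0$ this set belongs to $CC(X)$. In that case, saying that $A_\varepsilon$ is *continuous at* $C_0$ includes the requirement that it be defined near $C_0$, that is, that $v$ be finite there. Conditions (T), (IB) and (E$_\varepsilon$) are those of the Introduction.

The first lemma rests on the Baire category argument of the Robinson–Ursescu theorem (cf. [16]).

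**Lemma 3.1.** *Suppose that $C_0$ satisfies (T).*

(1) *There are a bounded set $S$ with $\sup f(S)<\infty$, a number $\delta>0$ and a neighborhood $\mathfrak N$ of $C_0$ such that every $C\in\mathfrak N$ satisfies (T) and $\delta U\subset S-C$.*

(2) *Let $C_\lambda\to C_0$ and $\beta\in\mathbb R$. If $\langle x_\lambda\rangle$ is bounded, $d(x_\lambda;C_\lambda)\to0$ and $\limsup f(x_\lambda)\leqslant\beta$, then there are $z_\lambda\in C_\lambda$ with $\|z_\lambda-x_\lambda\|\to0$ and $\limsup f(z_\lambda)\leqslant\beta$. In particular, $v$ is upper semicontinuous at $C_0$.*

(3) *If $v(C_0)$ is finite, there is a continuous affine function $\ell\leqslant f$ with $\ell\geqslant v(C_0)$ on $C_0$.*

*Proof.* (1) Let $Q$ be as in (T), and put $S_n=nU\cap\operatorname{sub}(f;n)$. The closed convex sets $S_n-Q$ increase and cover a ball about $\theta$. One of them therefore has an interior point $z$, and a later one also contains $-tz$ for some $t>0$. Thus $2\delta U\subset S-Q$ for some $S=S_n$ and some $\delta>0$.

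Each $C$ near $C_0$ contains a polytope $Q'$ with $Q\subset Q'+\delta U$. Then $2\delta U\subset(S-Q')+\delta U$. Since $S-Q'$ is closed and convex, comparison of support functions gives $\delta U\subset S-Q'$.

(2) Choose $c_\lambda\in C_\lambda$ with $t_\lambda=\|c_\lambda-x_\lambda\|/\delta\to0$. By (1), eventually
$$(1-t_\lambda)(c_\lambda-x_\lambda)=t_\lambda(s_\lambda-q_\lambda)$$
with $s_\lambda\in S$ and $q_\lambda\in C_\lambda$. The points
$$z_\lambda=(1-t_\lambda)x_\lambda+t_\lambda s_\lambda=(1-t_\lambda)c_\lambda+t_\lambda q_\lambda$$
have the required properties. For upper semicontinuity, use constant nets in $C_0\cap\operatorname{dom}f$.

(3) The convex function $p(h)=v(C_0+h)$ is bounded above on $\delta U$ and finite at $\theta$. Hence it has a subgradient $x^*$ at $\theta$. For $x\in X$ and $c\in C_0$,
$$f(x)\geqslant p(x-c)\geqslant v(C_0)+x^*(x-c).$$
Since $f$ is proper, $\inf x^*(C_0)$ is finite. Take $\ell=v(C_0)+x^*-\inf x^*(C_0)$. ∎

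We call such a function $\ell$ a *multiplier* for $C_0$. It is nonconstant if $v(C_0)>v(X)$. By Lemma 2.1(1),
$$\liminf\ell(x_\lambda)\geqslant v(C_0)\quad\text{if }C_\lambda\to C_0,\ x_\lambda\in C_\lambda\text{ and }\langle x_\lambda\rangle\text{ is bounded}.\tag{3.1}$$

**Lemma 3.2.** *Suppose that $C_0$ satisfies (T), $C_\lambda\to C_0$, and $\beta_\lambda\to\beta$ in $\mathbb R$ with $\beta>v(C_0)$. Then the sets $L_\lambda=C_\lambda\cap\operatorname{sub}(f;\beta_\lambda)$ are eventually nonempty and converge to $L_0=C_0\cap\operatorname{sub}(f;\beta)$.*

*Proof.* Fix $u\in C_0$ with $f(u)<\beta$. By convexity, an open set $V$ meeting $L_0$ contains a point $x\in C_0$ with $f(x)<\beta$. Lemma 3.1(2) shows that $L_\lambda$ meets $V$ eventually.

Next let $B\in CC(X)$ be bounded with $D(L_0,B)>2r>0$, and put
$$E_n=\overline{B+rU}\cap\operatorname{sub}(f;\beta+1/n).$$
We claim that $D(C_0,E_n)>0$ for some $n$. Otherwise there are $x_n\in E_n$ with $d(x_n;C_0)\to0$. Lemma 3.1(2) gives $z_n\in C_0$ with $\|z_n-x_n\|\to0$ and $\limsup f(z_n)\leqslant\beta$. For suitable $t_n\to0$, the points $(1-t_n)z_n+t_nu$ lie in $L_0$ for large $n$. This gives $D(L_0,B)\leqslant r$, a contradiction.

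For this $n$, eventually $C_\lambda\cap E_n=\varnothing$ and $\beta_\lambda\leqslant\beta+1/n$. Then $D(L_\lambda,B)\geqslant r$. ∎

**Lemma 3.3.** *Suppose that $C_0$ satisfies (T) and (IB). If $C_\lambda\to C_0$, $x_\lambda\in C_\lambda$ and $\limsup f(x_\lambda)<\infty$, then $\langle x_\lambda\rangle$ is eventually bounded. Moreover, $v$ is finite and continuous at $C_0$.*

*Proof.* Fix $z\in C_0\cap\operatorname{dom}f$ and a real $\beta$ exceeding $f(z)$ and $\limsup f(x_\lambda)$. By Lemma 3.1(2), eventually there are $z_\lambda\in C_\lambda\cap\operatorname{sub}(f;\beta)$ with $z_\lambda\to z$. With $W$ as in (IB), choose $m>\|z\|$ such that
$$(C_0+W)\cap\operatorname{sub}(f;\beta)\subset B_m(\theta).$$
If $\|x_\lambda\|\geqslant m$ frequently, the segments $[z_\lambda,x_\lambda]$ frequently supply points of norm $m$ in $C_\lambda\cap\operatorname{sub}(f;\beta)$. These points lie outside $C_0+W$, contrary to Lemma 2.1(1).

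Since $f$ has a continuous affine minorant, (IB) gives $v(C_0)>-\infty$. If $v(C_\lambda)<\alpha<v(C_0)$ along a subnet, choose $x_\lambda\in C_\lambda$ with $f(x_\lambda)<\alpha$. This net is eventually bounded, which contradicts (3.1). Thus $v$ is lower semicontinuous at $C_0$, and Lemma 3.1(2) completes the proof. ∎

The next lemma shows that if (IB) fails, arbitrarily small perturbations bring the optimal value down toward the unconstrained infimum.

**Lemma 3.4.** *If $\inf_{C\in\mathfrak N}v(C)>v(X)$ for some neighborhood $\mathfrak N$ of $C_0$, then every translate of $C_0$ satisfies (IB).*

*Proof.* We may assume that $\mathfrak N$ is a basic neighborhood on which $v>\alpha>v(X)$, with $\alpha$ real. Use the notation of the proof of Lemma 2.1(2), and choose $m>0$ so that $mU$ contains $Q$ and all the $B_j$.

Let $y\in\operatorname{sub}(f;\alpha)$. The polytope $\operatorname{conv}(Q\cup\{y\})$ meets every $V_i$ but is not in $\mathfrak N$. Being compact, it meets some $B_j$, say at $(1-t)q+ty$ with $q\in Q$ and $t\in[0,1]$. Then $t\|y\|\leqslant2m$, while (2.1) gives $t(x_j^*(y)-\sigma_j)\geqslant2\delta$. Hence
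$$\|y\|\leqslant\frac m\delta\,g(y)\quad\text{for all }y\in\operatorname{sub}(f;\alpha),\qquad\text{where }g=\max_j(x_j^*-\sigma_j).\tag{3.2}$$

For each $h\in X$, the convex function $g$ is bounded above on $C_0+h+W$. Fix $y_0$ with $f(y_0)<\alpha$. Given $\beta\in\mathbb R$, there is $t\in(0,1)$ such that $(1-t)y_0+tz\in\operatorname{sub}(f;\alpha)$ for all $z\in\operatorname{sub}(f;\beta)$. Applying (3.2) to these points shows that $(C_0+h+W)\cap\operatorname{sub}(f;\beta)$ is bounded. ∎

Estimates of the form (3.2) are related to the finitely well-positioned sets of Marinacci and Montrucchio [14]. We can now prove the characterization.

**Theorem 3.5.** *Let $X$ be a Banach space, $f\in\Gamma_0(X)$ and $\varepsilon>0$. Then $\varepsilon\text{-}\arg\min_f$ is continuous at $C_0\in CC(X)$ if and only if $C_0$ satisfies (T) and at least one of (IB) and (E$_\varepsilon$).*

*Proof.* *Sufficiency.* Let $C_\lambda\to C_0$. Under (T) and (IB), apply Lemma 3.3 and then Lemma 3.2 with $\beta_\lambda=v(C_\lambda)+\varepsilon$.

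Under (T) and (E$_\varepsilon$), the number $v(X)$ is finite and $v$ is upper semicontinuous at $C_0$. So $v$ is finite near $C_0$, and each subnet has a further subnet on which $v(C_\lambda)\to\gamma\in[v(X),v(C_0)]$. By (E$_\varepsilon$),
$$\gamma+\varepsilon>v(C_0)\qquad\text{and}\qquad C_0\cap\operatorname{sub}(f;\gamma+\varepsilon)=A_\varepsilon(C_0).$$
Lemma 3.2 gives $A_\varepsilon(C_\lambda)\to A_\varepsilon(C_0)$ along that subnet. Hence the whole net converges.

*Necessity.* Apply Lemma 2.1(2) to a neighborhood of $C_0$ on which $v$ is finite. We obtain a polytope $Q\subset C_0$ such that $Q+h$ meets $\operatorname{dom}f$ for all small $h$. This is (T).

Suppose that (IB) fails. By Lemma 3.4, for each $h\in X$ there is a net with
$$C_\lambda\to C_0+h,\qquad v(C_\lambda)\to v(X).\tag{3.3}$$
First take $h=\theta$, and let $x\in A_\varepsilon(C_0)$. Every ball about $x$ eventually meets $A_\varepsilon(C_\lambda)$, so lower semicontinuity gives $f(x)\leqslant v(X)+\varepsilon$. Thus $v(X)$ is finite, $A_\varepsilon(C_0)\subset A_\varepsilon(X)$, and $v(C_0)\leqslant v(X)+\varepsilon$.

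Suppose that equality holds. Then $C_0$ has a multiplier $\ell$ with nonzero linear part $x^*$. Fix $x\in A_\varepsilon(C_0)$ and an open neighborhood $\mathfrak N$ of $C_0$ on which $A_\varepsilon$ meets $B_1(x)$. Choose $h$ with $x^*(h)>0$ and $C_0+h\in\mathfrak N$, and take the corresponding net (3.3). Eventually there are $x_\lambda\in A_\varepsilon(C_\lambda)\cap B_1(x)$. Lemma 2.1(1) yields
$$v(X)+\varepsilon\geqslant\limsup f(x_\lambda)\geqslant\liminf\ell(x_\lambda)\geqslant v(C_0)+x^*(h),$$
a contradiction. Therefore (E$_\varepsilon$) holds. ∎

**Corollary 3.6.** *For $C_0\in CC(X)$ the following are equivalent.*

(1) *$A_\varepsilon$ is continuous at $C_0$ for every $\varepsilon>0$;*

(2) *$v$ is finite and continuous at $C_0$;*

(3) *$C_0$ satisfies (T), and either it satisfies (IB) or $v(C_0)=v(X)>-\infty$.*

*Proof.* Theorem 3.5 gives (1) ⇔ (3), and Lemmas 3.1(2) and 3.3 give (3) ⇒ (2). Under (2), $v$ is finite near $C_0$, which gives (T) as above. Lemma 3.4 gives the rest of (3). ∎

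We can also name exactly the functions for which the conclusion of [18, Theorem 3.3] holds.

**Corollary 3.7.** *The maps $A_\varepsilon$, $\varepsilon>0$, are all continuous on $CC(X)$ if and only if $f$ is real-valued, bounded below, and inf-bounded on every closed half-space $H$ with $v(H)>v(X)$.*

*Proof.* For necessity, apply Corollary 3.6 to singletons, to $X$ and to half-spaces. Conversely, under the stated conditions every $C$ satisfies (T) and has finite $v(C)$. If $v(C)>\alpha>v(X)$ and $\ell$ is a multiplier for $C$, then $H=\{\ell\geqslant\alpha\}$ is a half-space with $v(H)\geqslant\alpha$. It contains $C+W$ for some $W\in\mathcal W$, so $C$ satisfies (IB). ∎

A related class of functions arises in the study of attainment of infima by Ernst, Théra and Zălinescu [10].

**Example 3.8.** Let $X=\mathbb R\times Y$ for a Banach space $Y$, and let $f(t,y)=\max\{\|y\|^2-t,0\}$. Every nonempty sublevel set is unbounded. A half-space $H=\{at+y^*(y)\geqslant c\}$ with $v(H)>0$ misses $\{t\geqslant\|y\|^2\}$, which forces $a<0$. So there is $k$ such that on $H\cap\operatorname{sub}(f;\beta)$ we have
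$$\|y\|^2-\beta\leqslant t\leqslant k(1+\|y\|).$$
Thus $f$ is inf-bounded on $H$, and all the maps $A_\varepsilon$, $\varepsilon>0$, are continuous on $CC(X)$.

## 4. Continuity Points of Exact Solutions

Let $\Omega_f$ be the family of sets $C$ satisfying (T), (IB) and $v(C)>v(X)$. By Corollary 3.6, these are precisely the sets which raise the infimum of $f$ and at which every $A_\varepsilon$, $\varepsilon>0$, is continuous. The family $\Omega_f$ is open by Lemmas 3.1(1), 3.3 and 3.4. If $f\in\Lambda(X)$, it is simply $\{C:v(C)>v(X)\}$.

Let $C_0\in\Omega_f$. The problem $(f,C_0)$ is *well posed* if $\operatorname{diam}A_\varepsilon(C_0)\to0$ as $\varepsilon\downarrow0$. By compactness, a polytope in $\Omega_f$ has a minimizer, and it gives a well-posed problem if that minimizer is unique.

**Definition.** A net $\langle y_\lambda\rangle$ is *asymptotically minimizing* for $C_0\in\Omega_f$ if $f(y_\lambda)\to v(C_0)$ and $y_\lambda\in C_\lambda$ for some net $C_\lambda\to C_0$. We call $C_0$ *stable* if all such nets converge in norm to one and the same point.

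By Lemma 3.3 and (3.1), an asymptotically minimizing net is eventually bounded and satisfies $\ell(y_\lambda)\to v(C_0)$ for every multiplier $\ell$. Put
$$\omega(C_0)=\inf_{\varepsilon,\mathfrak N}\ \operatorname{diam}\bigcup_{C\in\mathfrak N}A_\varepsilon(C),$$
where $\varepsilon>0$ and $\mathfrak N$ runs over the open neighborhoods of $C_0$ in $\Omega_f$. The function $\omega$ is upper semicontinuous on $\Omega_f$. Since $v$ is continuous there, we have the following two facts.

(a) If $x_0\in A_0(C_0)$, then every asymptotically minimizing net satisfies $\limsup\|y_\lambda-x_0\|\leqslant\omega(C_0)$.

(b) If $\omega(C_0)>2\rho$ and $x\in X$, then some asymptotically minimizing net, indexed by the pairs $(\varepsilon,\mathfrak N)$, satisfies $\|y_\lambda-x\|>\rho$ for all $\lambda$.

Together with Cantor's intersection theorem, they show that $C_0$ is stable if and only if $\omega(C_0)=0$. In that case $A_0(C_0)$ is a singleton, to which $A_\varepsilon(C)$ converges in the Hausdorff metric as $\varepsilon\downarrow0$ and $C\to C_0$. The stable sets form a $G_\delta$ subset of $\Omega_f$.

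**Lemma 4.1.** *Let $C_0\in\Omega_f$ and $x_0\in A_0(C_0)$.*

(1) *Every net in $\operatorname{sub}(f;v(C_0))$ converging weakly to $x_0$ is asymptotically minimizing for $C_0$.*

(2) *If $(f,C_0)$ is well posed, every asymptotically minimizing net for $C_0$ converges weakly to $x_0$.*

*Proof.* (1) For such a net $\langle y_\lambda\rangle$, the sets $C_\lambda=\overline{\operatorname{conv}}(C_0\cup\{y_\lambda\})$ converge to $C_0$ by Lemma 2.1(2). Also $v(C_\lambda)\leqslant f(y_\lambda)\leqslant v(C_0)$, and $v$ is continuous at $C_0$.

(2) Given $W\in\mathcal W$, choose $\varepsilon>0$ with $A_\varepsilon(C_0)\subset x_0+W$. Eventually $y_\lambda\in A_\varepsilon(C_\lambda)$, and $A_\varepsilon(C_\lambda)\to A_\varepsilon(C_0)$ by Theorem 3.5. Lemma 2.1(1) gives $y_\lambda\in x_0+2W$ eventually. ∎

Separation of the constraint set from a sublevel set underlies the generic uniqueness theorems of [6, 18]. We use it to turn approximate minimizers into exact minimizers of nearby problems.

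**Lemma 4.2.** *Let $\mathfrak N\subset\Omega_f$ be a neighborhood of $C_0$.*

(1) *For each $s\in A_0(C_0)$ there is a polytope $C\in\mathfrak N$ with $A_0(C)=\{s\}$.*

(2) *If $\langle y_\lambda\rangle$ is asymptotically minimizing for $C_0$ and $\rho>0$, then for all large $\lambda$ there is a polytope $C\in\mathfrak N$ with $A_0(C)\subset B_\rho(y_\lambda)$.*

*Proof.* Put $v_0=v(C_0)$, take $Q,r,W$ from Lemma 2.1(2), and let $\ell$ be a multiplier for $C_0$, with linear part $x^*$. Choose $h\in W\cap rU$ with $a=x^*(h)>0$. For $y\in C_0+W$, the polytope
$$C(y)=\operatorname{conv}\big((Q+h)\cup\{y\}\big)$$
belongs to $\mathfrak N$. Let $z=(1-t)y+t(q+h)$, with $q\in Q$ and $t\in[0,1]$, minimize $f$ on $C(y)$. Then
$$f(y)\geqslant f(z)\geqslant\ell(z)\geqslant(1-t)\ell(y)+t(v_0+a),$$
and hence
$$ta\leqslant f(y)-v_0+|\ell(y)-v_0|.$$
For $y=s$ the right side is zero, which proves (1). The points $y_\lambda$ are eventually bounded and in $C_0+W$, and for $y=y_\lambda$ the right side tends to zero. Since $\|z-y\|=t\|q+h-y\|$, this proves (2). ∎

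**Theorem 4.3.** *For $f\in\Gamma_0(X)$ and $C_0\in\Omega_f$ the following are equivalent.*

(1) *$A_0(C_0)\neq\varnothing$, and the map $A_0=\arg\min_f$, restricted to the sets where it is nonempty, is continuous at $C_0$;*

(2) *$C_0$ is stable;*

(3) *$(f,C_0)$ is well posed and its solution is a point of continuity of $\operatorname{sub}(f;v(C_0))$.*

*Proof.* (1) ⇒ (2). Fix $x_0\in A_0(C_0)$ and $\rho>0$. Every polytope sufficiently near $C_0$ has a minimizer in $B_\rho(x_0)$. By Lemma 4.2(2), each asymptotically minimizing net is eventually in $B_{2\rho}(x_0)$.

(2) ⇒ (1). This holds because convergence in the Hausdorff metric implies slice convergence.

(2) ⇒ (3). Well-posedness follows from $\omega(C_0)=0$, and the rest follows from Lemma 4.1(1).

(3) ⇒ (2). Let $x_0$ be the solution, let $v_0=v(C_0)$, and let $\langle y_\lambda\rangle$ be asymptotically minimizing. By Lemma 4.1(2), $y_\lambda\to x_0$ weakly. Choose $u\in X$ with $f(u)<v_0$, and put
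$$t_\lambda=\frac{\max\{f(y_\lambda)-v_0,0\}}{v_0-f(u)}.$$
Then $t_\lambda\to0$, and eventually $(1-t_\lambda)y_\lambda+t_\lambda u\in\operatorname{sub}(f;v_0)$. These points converge to $x_0$ weakly, hence in norm. Therefore $y_\lambda\to x_0$ in norm. ∎

## 5. Generic Continuity and the Point of Continuity Property

To produce a stable set, we must place the minimizer at a point of continuity of a sublevel set. It is not enough to adjoin such a point to a given polytope, because $f$ may then attain its minimum elsewhere in the convex hull. Instead we adjoin a point of continuity of a larger set, a truncated penumbra in the sense of [17, Section 3].

**Theorem 5.1.** *If $X$ has the CPCP and $f\in\Gamma_0(X)$, then the stable polytopes are dense in $\Omega_f$. Hence the stable sets form a dense $G_\delta$ subset of $\Omega_f$.*

*Proof.* Let $\mathfrak N\subset\Omega_f$ be nonempty and open, and choose a polytope $C_0\in\mathfrak N$. By (IB) and Lemma 2.1(2), there is $W\in\mathcal W$ such that $f$ is inf-bounded on $C_0+W$ and $\mathfrak N$ contains every $C\in CC(X)$ with $C_0\subset C\subset C_0+W$. One such set is
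$$P=\overline{C_0+\tfrac12W}.$$
Put $\alpha=v(P)$, and let $\ell$ be a multiplier for $P$. Since $\ell$ is nonconstant and $C_0+\frac12W\subset P$, there is $a>0$ such that
$$\ell\geqslant\alpha\ \text{ on }P,\qquad\ell\geqslant\alpha+2a\ \text{ on }C_0.\tag{5.1}$$
Define
$$S=\operatorname{sub}(f;\alpha+a),\qquad Z=\bigcup_{0\leqslant t\leqslant1}\big((1+t)S-tC_0\big).$$
The set $Z$ contains $S$. It is convex because $bE+cE=(b+c)E$ for convex $E$ and $b,c\geqslant0$. It is closed because $S$ is closed and $[0,1]\times C_0$ is compact.

If $x=(1+t)s-tq\in Z\cap P$, with $s\in S$, $q\in C_0$ and $t\in[0,1]$, then
$$s=\frac{x+tq}{1+t}\in S\cap\operatorname{conv}(C_0\cup\{x\})\subset S\cap P.\tag{5.2}$$
As $S\cap P$ is bounded, so is $Z\cap P$. Moreover, $S$ meets the weak interior of $P$. To see this, take $p\in P$ with $f(p)<\alpha+a$ and move it slightly toward a point of $C_0\cap\operatorname{dom}f$, which is weakly interior to $P$. The CPCP and Lemma 2.3(1) now give a point $x\in Z\cap P$ which is a point of continuity of $Z$.

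The polytope $C_1=\operatorname{conv}(C_0\cup\{x\})$ lies in $\mathfrak N$, and it meets $S$ by (5.2). Let $s$ minimize $f$ on $C_1$, so that $s\in S$. Write $s=(1-\mu)x+\mu q$ with $q\in C_0$ and $\mu\in[0,1]$. By (5.1),
$$\alpha+a\geqslant f(s)\geqslant\ell(s)\geqslant\alpha+2a\mu.$$
Hence $\mu\leqslant\frac12$, and $t=\mu/(1-\mu)$ lies in $[0,1]$.

The map $y\mapsto(1+t)y-tq$ sends $S$ into $Z$ and $s$ to $x$, and it is a homeomorphism of $X$ for both the weak and the norm topology. Thus $s$ is a point of continuity of $S$, and so of the smaller set $\operatorname{sub}(f;f(s))$. By Lemma 4.2(1), applied to $C_1$, some polytope $C\in\mathfrak N$ has $s$ as its only minimizer. The problem $(f,C)$ is well posed, so $C$ is stable by Theorem 4.3. ∎

For the converse we show that, where stability fails uniformly, the minimizers can be driven away from any prescribed polytope.

**Lemma 5.2.** *Let $\eta>0$, and let $\mathfrak O\subset\Omega_f$ be an open set on which $\omega>8\eta$. Then for each polytope $K$ the set*
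$$\mathfrak G(K)=\{C\in\mathfrak O:D(A_\varepsilon(C),K)>\eta\text{ for some }\varepsilon>0\}$$
*is open and dense in $\mathfrak O$.*

*Proof.* Openness follows from Theorem 3.5 and the continuity of $D(\cdot,K)$.

Let $\mathfrak N\subset\mathfrak O$ be nonempty and open. By the density of polytopes and Lemma 4.2(1), it contains a polytope $C_0$ with a unique minimizer $x_0$. By (b), some asymptotically minimizing net for $C_0$ satisfies $\|y_\lambda-x_0\|>4\eta$. It converges weakly to $x_0$ by Lemma 4.1(2).

We claim that $d(y_\lambda;K)>3\eta/2$ eventually. Otherwise compactness gives $k\in K$ and a subnet with $\limsup\|y_\lambda-k\|\leqslant3\eta/2$. Weak lower semicontinuity of the norm gives $\|x_0-k\|\leqslant3\eta/2$. Then $\limsup\|y_\lambda-x_0\|\leqslant3\eta$ along the subnet, which is false.

Lemma 4.2(2), with $\rho=\eta/4$, now gives a polytope $C\in\mathfrak N$ with $D(A_0(C),K)\geqslant5\eta/4$. The compact sets $A_\varepsilon(C)$ decrease to $A_0(C)$ as $\varepsilon\downarrow0$, so $C\in\mathfrak G(K)$. ∎

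**Theorem 5.3.** *For a Banach space $X$ the following are equivalent.*

(1) *$X$ has the CPCP;*

(2) *for every $f\in\Gamma_0(X)$, most $C\in\Omega_f$ are stable, that is, are continuity points of $\arg\min_f$ in the sense of Theorem 4.3;*

(3) *for every $f\in\Lambda(X)$, the function $f$ attains its infimum on most $C\in\Omega_f$;*

(4) *for every equivalent norm on $X$, most $C\in CC(X)$ have an element of least norm.*

*Proof.* (1) ⇒ (2) is Theorem 5.1, and (2) ⇒ (3) is clear.

(3) ⇒ (4). If $f$ is an equivalent norm, then $f\in\Lambda(X)$, and every set outside the open family $\Omega_f$ contains $\theta$.

(4) ⇒ (1). Suppose that $X$ fails the CPCP. Let $f$ and $\kappa$ be the norm and the constant of Lemma 2.3(2), and let $\mathfrak O=\{C:v(C)>1\}$. This is a nonempty open subset of $\Omega_f$.

Let $C_0\in\mathfrak O$ be a polytope and let $x_0\in A_0(C_0)$. Every relative weak neighborhood of $x_0$ in $\operatorname{sub}(f;v(C_0))$ has diameter greater than $\kappa$, and so contains a point at distance greater than $\kappa/2$ from $x_0$. By Lemma 4.1(1) and (a), $\omega(C_0)\geqslant\kappa/2$. Since polytopes are dense and $\omega$ is upper semicontinuous, $\omega\geqslant\kappa/2$ throughout $\mathfrak O$. Thus Lemma 5.2 applies with $\eta=\kappa/17$.

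Let $\mathfrak D_1,\mathfrak D_2,\dots$ be any dense open subsets of $CC(X)$, and apply Lemma 2.2 with $\mathfrak G_n(K)=\mathfrak D_n\cap\mathfrak G(K)$. We obtain $C\in\bigcap_n\mathfrak D_n$ and polytopes $K_n$ such that every $x\in C$ satisfies $d(x;K_n)\to0$, whereas every $x\in A_0(C)$ satisfies $d(x;K_n)>\eta$ for all $n$. Hence $A_0(C)=\varnothing$. Every residual family therefore contains a set with no element of least norm, and (4) fails. ∎

In separable spaces the only generic obstruction to stability is the absence of a solution.

**Theorem 5.4.** *Let $X$ be a separable Banach space and $f\in\Gamma_0(X)$. Then most $C\in\Omega_f$ either are stable or contain no minimizer of $f|_C$. In particular, $\arg\min_f(C)$ has no more than one point for most $C\in\Omega_f$.*

*Proof.* The unstable sets form the union of the families $\mathfrak F_n=\{\omega\geqslant1/n\}$, which are closed in $\Omega_f$. Let $\mathfrak O_n$ be the interior of $\mathfrak F_n$, so that $\mathfrak F_n\setminus\mathfrak O_n$ is nowhere dense. Let $\langle x_k\rangle$ be dense in $X$, and apply Lemma 5.2 to $\mathfrak O_n$ with $\eta=1/(9n)$ and $K=\{x_k\}$. For most $C\in\mathfrak O_n$, each point of $A_0(C)$ is at distance greater than $\eta$ from every $x_k$. For these $C$ we have $A_0(C)=\varnothing$. ∎

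*Remark 5.5.* Let $X$ be reflexive, $f\in\Lambda(X)$ and $M=\arg\min_f(X)$. Then $\Omega_f=\{C:C\cap M=\varnothing\}$, which is the first family considered in [18, Theorem 4.5]. The second is $\{C:C\cap\operatorname{int}M=\varnothing\}$, where $\operatorname{int}M\neq\varnothing$. Separating $C$ from $M$ and translating $C$ slightly shows that $\Omega_f$ is dense and open in that family. Thus Theorem 5.1 contains both cases of that theorem, without separability and with stability in place of uniqueness.

## 6. Chebyshev Centers and Metric Projections

For a nonempty bounded set $F\subset X$, the function $f(x)=\sup_{y\in F}\|x-y\|$ belongs to $\Lambda(X)$. Here $v(C)$ is the Chebyshev radius $\operatorname{rad}(F;C)$, and $A_\varepsilon(C)$ is the set $\varepsilon\text{-}\operatorname{Cent}(F;C)$ of $\varepsilon$-approximate centers. Theorem 5.1 gives the following strengthening of the generic uniqueness results in [6] and [18, Corollary 4.6].

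**Corollary 6.1.** *Let $X$ have the CPCP, and let $F\subset X$ be nonempty and bounded. For most $C_0\in CC(X)$ with $\operatorname{rad}(F;C_0)>\operatorname{rad}(F;X)$, the set $F$ has a unique Chebyshev center $x_0$ in $C_0$, and $\varepsilon\text{-}\operatorname{Cent}(F;C)\to\{x_0\}$ in the Hausdorff metric as $\varepsilon\downarrow0$ and $C\to C_0$.*

For metric projections we may also let the approximated point vary.

**Theorem 6.2.** *Let $X$ be a separable Banach space.*

(1) *If $X$ has the CPCP, then for every equivalent norm and most $C\in CC(X)$, the problem of best approximation to $x$ from $C$ is well posed for most $x\in X\setminus C$.*

(2) *If $X$ fails the CPCP, there is an equivalent norm such that, for most $C\in CC(X)$, most $x\in X\setminus C$ have no nearest point in $C$.*

*Proof.* For an equivalent norm $f$ we have $\Omega_f=\{C:\theta\notin C\}$. In case (1), let $\mathfrak A$ be the dense $G_\delta$ family of stable sets. In case (2), use the norm of Lemma 2.3(2). Its balls of positive radius have no points of continuity, so by Theorem 4.3 there are no stable sets. By Theorem 5.4 and Lemma 2.2, there is then a dense $G_\delta$ family $\mathfrak A\subset\Omega_f$ of sets with no element of least norm.

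Let $\langle x_k\rangle$ be dense in $X$. Translations are homeomorphisms of $CC(X)$, so most $C$ have the property that, for every $k$, either $x_k\in C$ or $C-x_k\in\mathfrak A$. For such a $C$, the set $\{x:C-x\in\mathfrak A\}$ is dense in $X\setminus C$. It is a $G_\delta$ because $x\mapsto C-x$ is continuous. This proves both assertions. ∎

## References

1. H. Attouch and R. J.-B. Wets, Quantitative stability of variational systems. III. ε-approximate solutions, *Math. Programming* **61** (1993), 197–214.
2. G. Beer, The slice topology: A viable alternative to Mosco convergence in nonreflexive spaces, *Nonlinear Anal.* **19** (1992), 271–290.
3. G. Beer, "Topologies on Closed and Closed Convex Sets," Kluwer, Dordrecht, 1993.
4. G. Beer and J. M. Borwein, Mosco convergence and reflexivity, *Proc. Amer. Math. Soc.* **109** (1990), 427–436.
5. G. Beer and R. Lucchetti, Convex optimization and the epi-distance topology, *Trans. Amer. Math. Soc.* **327** (1991), 795–813.
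6. G. Beer and D. Pai, On convergence of convex sets and relative Chebyshev centers, *J. Approx. Theory* **62** (1990), 147–169.
7. J. M. Borwein and A. S. Lewis, Strong rotundity and optimization, *SIAM J. Optim.* **4** (1994), 146–158.
8. W. J. Davis and R. R. Phelps, The Radon–Nikodým property and dentable sets in Banach spaces, *Proc. Amer. Math. Soc.* **45** (1974), 119–122.
9. K. El Hajioui and D. Mentagui, Slice convergence: stabilité et optimisation dans les espaces non réflexifs, *ESAIM Control Optim. Calc. Var.* **10** (2004), 505–525.
10. E. Ernst, M. Théra, and C. Zălinescu, Slice-continuous sets in reflexive Banach spaces: Convex constrained optimization and strict convex separation, *J. Funct. Anal.* **223** (2005), 179–203.
11. N. Ghoussoub, G. Godefroy, B. Maurey, and W. Schachermayer, Some topological and geometrical structures in Banach spaces, *Mem. Amer. Math. Soc.* **70** (1987), No. 378.
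12. A. Ioffe and R. E. Lucchetti, Generic well-posedness in minimization problems, *Abstr. Appl. Anal.* **2005** (2005), 343–360.
13. J. Lahrache, Stability results for convergence of convex sets and functions in nonreflexive spaces, *Publ. Mat.* **40** (1996), 67–83.
14. M. Marinacci and L. Montrucchio, Finitely well-positioned sets, *J. Convex Anal.* **19** (2012), 249–279.
15. L. McLinden and R. C. Bergstrom, Preservation of convergence of convex sets and functions in finite dimensions, *Trans. Amer. Math. Soc.* **268** (1981), 127–142.
16. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* **1** (1976), 130–143.
17. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, NJ, 1970.
18. P. Shunmugaraj and D. V. Pai, On approximate minima of a convex functional and lower semicontinuity of metric projections, *J. Approx. Theory* **64** (1991), 25–37.
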